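# MULTISECANT UPDATES IN THE HYBRID SEMISMOOTH QUASI-NEWTON METHOD AND FACTORIZATION THROUGH HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Mannel and Rund solves $F(G(q))+\hat G(q)=0$ using generalized derivatives of the semismooth maps $G,\hat G$ and Broyden's update for the smooth map $F:U\to V$. Its theory allows Banach spaces everywhere except for $U$, which must be a Hilbert space. We ask which pairs $(U,V)$ permit an update of this kind. We admit every deterministic rule that uses the initial operator and the past evaluations of $F$, and that changes the initial operator only within the span of the secant residuals.

Let $U$ be separable and uniformly convex with the approximation property. We prove that some such rule gives local q-superlinear convergence for all regular problems and all small compact initial errors if and only if every bounded linear operator from $U$ to $V$ factors through a Hilbert space. For $U=L^p$ and $V=L^r$ on a bounded domain, $1<p<\infty$, $1\le r\le\infty$, this means $p=2$, or $r=2$, or $r<2<p$. Sufficiency rests on a multisecant update that selects its inner product from the data. If the condition is violated, every rule fails already for arbitrarily small initial errors of finite rank.

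**Key words.** Semismooth Newton-type methods, Broyden's method, multisecant updates, superlinear convergence, factorization through Hilbert space

**AMS subject classifications.** 46B20, 47A68, 47J25, 49M15, 65J15, 90C53

## 1. Introduction

Mannel and Rund [13, 14] study equations of the form

$$\text{(P)}\qquad H(q):=F(G(q))+\hat G(q)=0$$

with semismooth maps $G:Q\to U$, $\hat G:Q\to V$ and a smooth map $F:U\to V$. They take semismooth Newton steps in which $F'$ is replaced by a Broyden approximation $B_k$. The iterates converge locally q-superlinearly if the error in $B_0$ is small and compact [13, Theorem 4.17]. Here $Q$ and $V$ are arbitrary Banach spaces, whereas $U$ is a Hilbert space.

An inner product is not needed to write down an update. Given $s=u_+-u$ and $y=F(u_+)-F(u)$, the formula

$$B_+=B+(y-Bs)\otimes\varphi \tag{1.1}$$

makes sense for every $\varphi\in U^*$. One could obtain $\varphi$ from a duality mapping, let it depend on the history, or use several secant pairs at once. It is therefore natural to ask for which pairs $(U,V)$ some choice of this kind preserves the convergence theorem.

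We consider all deterministic rules that compute $B_k$ from $B_0$ and the past evaluations of $F$, and that keep the range of $B_k-B_0$ in the span of the secant residuals. We call them rules of *multisecant type*. The answer depends on $U$ and $V$ jointly.

- If $U^*$ is separable, there is one rule that converges locally q-superlinearly whenever the initial error factors through a compact operator into a Hilbert space, with small factorization norm. The rule does not know the factorization (Theorem 4.4). In particular, one may require $V$ instead of $U$ to be a Hilbert space.
- Let $U$ be uniformly convex, and suppose that the finite-rank contractions from $U$ to $V$ do not factor through Hilbert spaces with a uniform bound. Then every rule fails on some regular problem, for starting values arbitrarily close to the exact ones (Theorem 4.7).

For separable, uniformly convex $U$ with the approximation property, these results combine to an exact criterion: a superlinear rule exists iff all bounded operators from $U$ to $V$ factor through a Hilbert space (Theorem 4.8). Corollary 4.9 settles the Lebesgue spaces. Nonsmooth superposition operators are typically semismooth from $Q=V=L^r$ to $U=L^p$ only for $p<r$ [21]. For $1<p<r$, a general convergence theorem is thus possible exactly if one of the two spaces is $L^2$.

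We next relate this to earlier work. Superlinear convergence of Broyden's method in Hilbert space is treated in [20, 6, 9]. Hwang and Kelley [7] obtain superlinear convergence in Banach space norms for smooth equations. Their update uses an inner product fixed in advance, and the initial error must have smoothing properties relative to it. Together with [13], this is the work closest to ours. Other quasi-Newton methods for nonsmooth problems are analyzed in [1] and, in finite dimensions, in [17]. We are not aware of a published necessary condition on the pair $(U,V)$, or of a published convergence theorem in which the appropriate inner product is unknown.

Several tools are borrowed. Multisecant formulas appear in [5, 3], and regularized ones in [15]. Collective compactness is used in [7]. Lemma 2.3 adapts to operators the graph argument from the solution of the complemented subspace problem [11, 8]. Constructing a problem while the algorithm runs is the resisting oracle technique of [16].

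Section 2 provides the results from Banach space theory. Section 3 states the algorithm, the assumptions and the new rule. Section 4 contains the convergence and failure theorems, and section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

All spaces are real Banach spaces, and $\mathcal L(U,V)$ is the space of bounded linear operators. For $v\in V$ and $\varphi\in U^*$, the operator $u\mapsto\varphi(u)v$ is denoted by $v\otimes\varphi$. We write $|\cdot|$ for the norm of $\ell^2$ and of the Euclidean space $\ell^2_n$.

### 2.2. Factorization through Hilbert space

For $T\in\mathcal L(U,V)$, let $\gamma_2(T)$ be the infimum of $\|W\|\|K\|$ over all factorizations $T=WK$ through a Hilbert space. Let $\gamma_c(T)$ be the same infimum restricted to compact $K:U\to\ell^2$. An empty infimum is $+\infty$. We use the following known results.

**Lemma 2.1.**

1) *On the operators with $\gamma_2(T)<\infty$, $\gamma_2$ is a complete norm. For every $T$, $\gamma_2(T)$ is the supremum of $\gamma_2(T|_X)$ over all finite-dimensional subspaces $X\subset U$* [19, Chapter 2].
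2) *If $\dim V=\infty$, then for every $n$ there is a linear $J:\ell^2_n\to V$ with $\frac12|h|\le\|Jh\|\le|h|$* (Dvoretzky; see [2]).
3) *If $U$ is infinite-dimensional and uniformly convex, there is $\lambda$ such that for every $n$ there are linear maps $I:\ell^2_n\to U$ and $P:U\to\ell^2_n$ with $PI=\mathrm{id}$, $\|I\|\le1$, $\|P\|\le\lambda$* [4, 18].
4) *If $1\le r\le2\le p<\infty$, every bounded operator from $L^p$ to $L^r$ factors through a Hilbert space* [10], [19, Chapter 3].
5) *If $U$ is reflexive and has the approximation property, then its identity is the pointwise limit of a net of finite-rank contractions, and every compact operator defined on $U$ is a norm limit of finite-rank operators* (Grothendieck; see [12, Section 1.e]).

The decisive condition is the following:

$$\text{(F)}\qquad\text{there is } C \text{ with }\gamma_2(T)\le C\|T\|\text{ for all finite-rank }T\in\mathcal L(U,V).$$

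It holds if $U$ or $V$ is finite-dimensional.

**Lemma 2.2.** *If (F) holds and $T$ is a norm limit of finite-rank operators, then $\gamma_c(T)\le4C\|T\|$.*

*Proof.* Write $T=\sum_mT_m$ with $T_m$ of finite rank and $\sum_m\|T_m\|\le2\|T\|$. Factor $T_m=W_mK_m$ through a Euclidean space, with $\|W_m\|^2=\|K_m\|^2\le2C\|T_m\|$. The operator $Ku:=(K_mu)_m$ into the Hilbert sum of these spaces is compact. With $W(h_m)_m:=\sum_mW_mh_m$ we have $T=WK$ and $\|W\|^2,\|K\|^2\le4C\|T\|$. ∎

### 2.3. Interpolation with restricted range

If (F) fails, an operator that reproduces $T$ on a subspace $Y$ and takes its values in $TY$ may have to be much larger than $T$.

**Lemma 2.3.** *Let $U$ be uniformly convex and let (F) fail. For every $C>0$ there are a finite-rank $T'\in\mathcal L(U,V)$ with $\|T'\|\le1$ and finite-dimensional subspaces $Y\subset Z\subset U$ such that every linear $S:Z\to T'Y$ with $S|_Y=T'|_Y$ satisfies $\|S\|>C$.*

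*Proof.* Both spaces are infinite-dimensional. By Lemma 2.1 1), there are a finite-rank $T$ with $\|T\|\le1$ and a finite-dimensional $X\subset U$ for which $d:=\gamma_2(T|_X)$ is as large as we wish. Let $n:=\dim X$ and write $T|_X=WK$ with $K:X\to\ell_n^2$ and $\|W\|,\|K\|\le2\sqrt d$.

Apply Lemma 2.1 3) in dimension $2n+\operatorname{rank}T$. The space $\ker(TI)\cap(PX)^\perp$ contains an $n$-dimensional subspace. Restrict $I$ to this subspace and compose $P$ with the orthogonal projection onto it. We obtain $I:\ell^2_n\to U$ and $P:U\to\ell^2_n$ with

$$PI=\mathrm{id},\qquad\|I\|\le1,\qquad\|P\|\le\lambda,\qquad TI=0,\qquad P|_X=0.$$

Choose finitely many functionals of norm one on $V$ that norm $TX$ up to the factor $2$, and apply Lemma 2.1 2) in their common kernel. This gives $J:\ell_n^2\to V$ with $\|J\|\le1$ and

$$\|w\|\le2\|w+Jh\|,\qquad|h|\le6\|w+Jh\|\qquad(w\in TX,\ h\in\ell^2_n).\tag{2.1}$$

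Set

$$T':=T+JP,\qquad Y:=\{x+IKx:x\in X\},\qquad Z:=X+I\ell^2_n.$$

Then $T'(x+IKx)=Tx+JKx$ for $x\in X$. Hence every linear $S:Z\to T'Y$ has the form $S=(T+JK)\beta$ with a linear $\beta:Z\to X$. By (2.1),

$$\|T\beta\|\le2\|S\|,\qquad\|K\beta\|\le6\|S\|.$$

Suppose that $S|_Y=T'|_Y$. Comparing the components in $TX$ gives $Tx=T\beta(x+IKx)$ for $x\in X$, that is,

$$T|_X=W\,(K\beta|_X)+(T\beta I)\,K.$$

Both summands factor through $\ell^2_n$. Therefore $d\le12\sqrt d\,\|S\|+4\sqrt d\,\|S\|$, so $\|S\|\ge\sqrt d/16$. Since $\|T'\|\le1+\lambda$ independently of $d$, rescaling $T'$ proves the claim. ∎

We will need infinitely many such operators that do not interfere with each other.

**Lemma 2.4.** *Let $U$ be uniformly convex and let (F) fail. For $i\in\mathbb N$ there are finite-rank operators $T_i$ with $\|T_i\|\le1/i$, finite-dimensional subspaces $Y_i\subset Z_i\subset U$ and numbers $\zeta_i\in(0,1)$ such that:*

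1) *$T_iZ_l=\{0\}$ for $l\ne i$.*
2) *Every linear $S:U\to T_iY_i$ satisfies $\|(T_i-S)|_{Y_i}\|\ge\zeta_i$ or $\|(T_i-S)|_{Z_i}\|\ge1$.*

*Proof.* Suppose the objects with index $l<i$ have been constructed. Choose a bounded projection $R$ in $U$ whose kernel is finite-dimensional and contains these $Z_l$, and whose range $U'$ lies in the kernels of these $T_l$. Condition (F) also fails for $(U',V)$, because

$$\gamma_2(T)\le\|R\|\,\gamma_2(T|_{U'})+\|T\|\,\gamma_2(\mathrm{id}-R).$$

Apply Lemma 2.3 in $U'$ with $C=2i\|R\|$ to get $T',Y_i,Z_i$, and put $T_i:=T'R/(i\|R\|)$. This construction yields 1).

The linear maps $S:Z_i\to T_iY_i$ with $\|T_i|_{Z_i}-S\|\le1$ form a compact set. They have norm at most $2$, so none of them agrees with $T_i$ on $Y_i$. Thus $\|(T_i-S)|_{Y_i}\|$ has a lower bound $\zeta_i\in(0,1)$ on this set, which proves 2). ∎

### 2.4. Forms

A *form* is a bounded, symmetric, positive semidefinite bilinear form $a$ on $U$. We put $|u|_a:=a(u,u)^{1/2}$ and denote by $U_a$ the Hilbert space generated by this seminorm. A form is *compact* if $|u|_a=|Ku|$ for a compact $K:U\to\ell^2$. Sums of compact forms are compact.

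If $U^*$ is separable, we fix a dense sequence $(f_l)_{l\ge1}$ in $U^*$ and define, for $N\in\mathbb N_0$,

$$U^{(N)}:=\bigcap_{l\le N}\ker f_l,\qquad\theta_N(a):=\sup\{a(u,u):u\in U^{(N)},\ \|u\|\le1\},$$

where $U^{(0)}=U$. A compact $K:U\to\ell^2$ is a norm limit of finite-rank operators built from the $f_l$. Hence $\theta_N(a)\to0$ for every compact form $a$. In the topology of pointwise convergence, each $\theta_N$ is lower semicontinuous, and the sets $\{a:\theta_0(a)\le c\}$ are compact by Tychonoff's theorem.

## 3. Problem setting, main assumption, update rules

### 3.1. Problem setting and algorithm

We consider (P) with Banach spaces $Q,U,V$. The map $G$ comes with nonempty sets $\partial G(q)\subset\mathcal L(Q,U)$. It is *semismooth at $\bar q$* if it is continuous near $\bar q$ and

$$\sup_{M\in\partial G(q)}\|G(q)-G(\bar q)-M(q-\bar q)\|=o(\|q-\bar q\|)\qquad(q\to\bar q).$$

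The same definition applies to $\hat G$.

**Definition 3.1.** An *update rule* for $(U,V)$ assigns an operator $B_k\in\mathcal L(U,V)$ to each $B_0\in\mathcal L(U,V)$ and each list $(u^j,F(u^j))_{j=0}^k$, $k\ge1$. Write $s_u^j:=u^{j+1}-u^j$ and $y^j:=F(u^{j+1})-F(u^j)$. The rule is of *multisecant type* if it always satisfies

$$(B_k-B_0)U\subset\operatorname{span}\{y^j-B_0s_u^j:\ j<k\}.\tag{3.1}$$

By induction, every rule of the form (1.1) is of multisecant type, however $\varphi$ depends on the data. This includes the relaxed Broyden updates of [13]. The multisecant Broyden updates of [5, 3] also satisfy (3.1). No secant equation is required to hold exactly.

**Algorithm 1: Hybrid method with a given update rule.**

Given $q^0\in Q$ and $B_0\in\mathcal L(U,V)$, put $u^0:=G(q^0)$. For $k=0,1,2,\dots$:

1. If $H(q^k)=0$, stop.
2. Select $M_k\in\partial G(q^k)$, $\hat M_k\in\partial\hat G(q^k)$ and form $\tilde M_k:=B_kM_k+\hat M_k$.
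3. Solve $\tilde M_ks^k=-H(q^k)$. Put $q^{k+1}:=q^k+s^k$ and $u^{k+1}:=G(q^{k+1})$.
4. Obtain $B_{k+1}$ from the update rule.

The algorithm *breaks down* if the equation in step 3 is not uniquely solvable.

### 3.2. Main assumption and consequences

We call a problem *regular* if it satisfies the following assumption. It is [13, Assumption 3.3] without the Hilbert structure of $U$.

**Assumption 3.2.** There are $\bar q\in Q$ with $H(\bar q)=0$, an operator $A\in\mathcal L(U,V)$ and constants $\kappa\ge1$, $\eta>0$ such that, with $\bar u:=G(\bar q)$:

- $G$ and $\hat G$ are semismooth at $\bar q$.
- For $u,u'$ near $\bar u$,
$$\|F(u')-F(u)-A(u'-u)\|\le\kappa\|u'-u\|\max\{\|u-\bar u\|,\|u'-\bar u\|\}^\eta.$$
- For $q\ne\bar q$ near $\bar q$, $M\in\partial G(q)$ and $\hat M\in\partial\hat G(q)$, the operator $\bar M:=AM+\hat M$ is invertible, and $\|M\|,\|\bar M^{-1}\|\le\kappa$.

Thus $A=F'(\bar u)$. After enlarging $\kappa$, we have for $q$ near $\bar q$, uniformly in $\bar M$,

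$$\|G(q)-\bar u\|\le\kappa\|q-\bar q\|,\qquad\|H(q)-\bar M(q-\bar q)\|=o(\|q-\bar q\|).\tag{3.2}$$

The first estimate follows from semismoothness and the bound on $M$. It implies $F(G(q))-F(\bar u)=A(G(q)-\bar u)+o(\|q-\bar q\|)$, which gives the second. We write $E_k:=B_k-A$ and $\bar s^k:=q^k-\bar q$.

**Definition 3.3.** A starting pair $(q^0,B_0)$ is *successful* if Algorithm 1 does not break down and either stops or converges q-superlinearly to $\bar q$. A rule for $(U,V)$ is *superlinear for compact errors* if every regular problem with $F:U\to V$ admits $\varepsilon>0$ such that all pairs with $\|q^0-\bar q\|<\varepsilon$, $\|E_0\|<\varepsilon$ and $E_0$ compact are successful. *Superlinear for finite-rank errors* is defined analogously.

In this language, [13, Theorem 4.17] states that Broyden's rule is superlinear for compact errors if $U$ is a Hilbert space.

### 3.3. A rule that selects its inner product

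Let $U^*$ be separable. Normalize the data by

$$x_j:=\frac{s_u^j}{\|s_u^j\|},\qquad z_j:=\frac{y^j-B_0s_u^j}{\|s_u^j\|},$$

with $x_j:=0$ and $z_j:=0$ if $s_u^j=0$. For a finitely supported sequence $c=(c_0,c_1,\dots)$ and a form $a$, put

$$x(c):=\sum_jc_jx_j,\qquad z(c):=\sum_jc_jz_j,\qquad\|c\|_a^2:=|x(c)|_a^2+\sum_j\frac{c_j^2}{(j+1)^2}.$$

The inner product belonging to $\|\cdot\|_a$ is denoted by $\langle\cdot,\cdot\rangle_a$. We call $a$ *$(k,t)$-admissible* if $\|z(c)\|\le t\|c\|_a$ for all $c\in\mathbb R^k$. This condition involves only the first $k$ secant pairs, and it is closed under pointwise convergence of forms.

The **adaptive rule** computes $B_k$ in three steps.

**(i)** Let $\rho_k$ be the smallest number in $\{0\}\cup\{2^l:l\in\mathbb Z\}$ for which some $(k,1)$-admissible form satisfies $\theta_0(a)\le\rho_k$. If there is no admissible form, or if $\rho_k=0$, set $a_k:=0$ and go to (iii).

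**(ii)** Put $t_m:=2-2^{-m}$ and $N_0:=0$. Let $\mathcal A_k(N_0,\dots,N_m)$ be the set of $(k,t_m)$-admissible forms with

$$\theta_{N_l}(a)\le t_m4^{-l}\rho_k\qquad(0\le l\le m).$$

For $m=1,\dots,k$ in turn, let $N_m=N_m(k)\in\mathbb N_0$ be minimal such that this set is nonempty. Select $a_k\in\mathcal A_k(N_0,\dots,N_k)$ by a fixed choice function.

**(iii)** For $u\in U$, define $c(u)\in\mathbb R^k$ by $\langle c(u),c\rangle_{a_k}=a_k(u,x(c))$ for all $c\in\mathbb R^k$. Set

$$B_ku:=B_0u+z(c(u)).$$

The indices in (ii) exist. Indeed, let $a\in\mathcal A_k(N_0,\dots,N_{m-1})$, and let $\Pi$ be the orthogonal projection of $U_a$ onto the span of $x_0,\dots,x_{k-1}$. The form with seminorm $|\Pi u|_a$ is compact, is bounded by $a$, and is still admissible. It therefore belongs to $\mathcal A_k(N_0,\dots,N_{m-1},N)$ for large $N$.

Step (iii) is the Tikhonov-regularized multisecant Broyden formula for the form $a_k$. In particular, the rule is of multisecant type.

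## 4. Convergence analysis

### 4.1. Superlinear convergence of the adaptive rule

In the next three lemmas, $U^*$ is separable, the $B_k$ come from the adaptive rule, and

$$A-B_0=WK\quad\text{with } K:U\to\ell^2\text{ compact and }\|W\|\le1.$$

We write $z_j=WKx_j+\nu_j$, so that $\nu_j=(y^j-As_u^j)/\|s_u^j\|$ if $s_u^j\neq0$. The nonlinearity of $F$ enters through the condition

$$\sum_{j<k}(j+1)^2\|\nu_j\|^2\le\tfrac12.\tag{4.1}$$

The first lemma takes the place of bounded deterioration.

**Lemma 4.1.** *If (4.1) holds for some $k$, then $\rho_k\le4\|K\|^2$, $\|E_k\|\le7\|K\|$, and*

$$\|E_ku\|\le2|u|_{a_k}+|Ku|\quad(u\in U),\qquad\|E_kx_j\|\le\frac2{j+1}+\|\nu_j\|\quad(j<k).\tag{4.2}$$

*Proof.* By (4.1) and the Cauchy–Schwarz inequality, the form $a(u,u):=2|Ku|^2$ is $(k,1)$-admissible. Hence $\rho_k\le4\|K\|^2$. The selected form $a_k$ is $(k,2)$-admissible and satisfies $\theta_0(a_k)\le2\rho_k\le8\|K\|^2$.

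Testing the definition of $c(u)$ with $c=c(u)$ gives $\|c(u)\|_{a_k}\le|u|_{a_k}$. Since $E_ku=z(c(u))-WKu$, the first estimate in (4.2) follows. It implies $\|E_k\|\le(2\sqrt8+1)\|K\|\le7\|K\|$.

Let $\mathbf 1_j$ be the $j$th coordinate vector. For all $c\in\mathbb R^k$,

$$\langle\mathbf 1_j-c(x_j),c\rangle_{a_k}=\frac{c_j}{(j+1)^2}\le\frac{\|c\|_{a_k}}{j+1}.$$

Thus $\|\mathbf 1_j-c(x_j)\|_{a_k}\le1/(j+1)$, and admissibility yields $\|z_j-z(c(x_j))\|\le2/(j+1)$. This proves the second estimate. ∎

A pointwise limit of compact forms need not be compact. The next lemma repairs this at arbitrarily small cost.

**Lemma 4.2.** *Let (4.1) hold for all $k$, let $a$ be $(k,t)$-admissible for all $k$, and let $\delta>0$. Then there is a compact form $a'$ that is $(k,t+4\delta)$-admissible for all $k$ and satisfies $a'(u,u)\le a(u,u)+2\delta^2\|u\|^2$.*

*Proof.* Split $K=K_1+K_2$ with $K_1$ of finite rank and $\|K_2\|\le\delta^2$. The form $g(u,u):=\delta^{-2}|K_2u|^2$ is compact and bounded by $\delta^2\|u\|^2$. Choose $j_0$ with $\sum_{j\ge j_0}(j+1)^2\|\nu_j\|^2\le\delta^2$. For finitely supported $c$, put

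$$z''(c):=WK_2x(c)+\sum_{j\ge j_0}c_j\nu_j,\qquad z'(c):=z(c)-z''(c).$$

The linear map $z'$ has finite rank. With $b:=a+g$ we have

$$\|z''(c)\|\le2\delta\|c\|_g,\qquad\|z'(c)\|\le(t+2\delta)\|c\|_b.$$

Let $\tilde c:=(c_j/(j+1))_j$. The map $c\mapsto(x(c),\tilde c)$ is an isometry from $\|\cdot\|_b$ into the Hilbert sum $U_b\oplus\ell^2$. Extend $z'$ by continuity to the closure of the image, and by zero to its orthogonal complement. This gives a finite-rank operator $\Lambda:U_b\oplus\ell^2\to V$ with $\|\Lambda\|\le t+2\delta$ and $z'(c)=\Lambda(x(c),\tilde c)$.

Let $\Pi$ be the orthogonal projection of $U_b$ onto $(\ker\Lambda(\cdot,0))^\perp$. It has finite rank, and $z'(c)=\Lambda(\Pi x(c),\tilde c)$. The form

$$a'(u,u):=|\Pi u|_b^2+g(u,u)$$

is compact and bounded by $a+2g$. It satisfies $\|z'(c)\|\le(t+2\delta)\|c\|_{a'}$ and $\|z''(c)\|\le2\delta\|c\|_{a'}$, which proves admissibility. ∎

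We can now establish the Dennis–Moré condition in $U$.

**Lemma 4.3.** *If (4.1) holds for all $k$, then $\|E_kx_k\|\to0$.*

*Proof.* The sequence $(\rho_k)$ is nondecreasing and bounded, so it is eventually equal to some $\rho$. We claim that for each $m$ there is $N_m$ with

$$\theta_{N_m}(a_k)\le2\cdot4^{-m}\rho\qquad\text{for all large }k.\tag{4.3}$$

This is trivial for $\rho=0$. For $\rho>0$ it suffices to show that each $N_m(k)$ is eventually constant.

Suppose this is known for $N_0,\dots,N_m$. For large $k$, the sets $\mathcal A_k(N_0,\dots,N_m)$ are nonempty, decreasing, and compact under pointwise convergence. They have a common element $a$. Apply Lemma 4.2 with $t=t_m$ and with $\delta$ so small that

$$4\delta\le t_{m+1}-t_m,\qquad2\delta^2\le(t_{m+1}-t_m)4^{-m}\rho.$$

Since $\theta_N(a')\to0$, there is one $N$ such that $a'\in\mathcal A_k(N_0,\dots,N_m,N)$ for all large $k$. Thus $N_{m+1}(k)$ is bounded. It is also eventually nondecreasing, because these sets decrease with $k$. Hence it is eventually constant, and (4.3) follows by induction.

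As $U^*$ is separable, every subsequence of $(x_k)$ has a weakly Cauchy subsequence $(x_{k_i})$. The vectors $w_i:=x_{k_{i+1}}-x_{k_i}$ have norm at most $2$ and tend weakly to zero. Consequently $Kw_i\to0$, and $\operatorname{dist}(w_i,U^{(N)})\to0$ for every $N$. From (4.3) and $\theta_0(a_k)\le2\rho$ we get

$$\limsup_{i\to\infty}|w_i|_{a_{k_{i+1}}}\le2^{1-m}\sqrt{2\rho}\qquad\text{for every }m.$$

By (4.2), both terms on the right of

$$E_{k_{i+1}}x_{k_{i+1}}=E_{k_{i+1}}w_i+E_{k_{i+1}}x_{k_i}$$

tend to zero. So every subsequence of $(E_kx_k)$ has a subsequence that tends to zero. ∎

**Theorem 4.4.** *Let $U^*$ be separable, let $V$ be any Banach space, and let Assumption 3.2 hold. There is $\varepsilon>0$ such that, for the adaptive rule, every starting pair with $\|q^0-\bar q\|<\varepsilon$ and $\gamma_c(E_0)<\varepsilon$ is successful.*

*Proof.* Choose $\varepsilon$ so small that:

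- the estimates of section 3.2 apply for $\|q-\bar q\|<\varepsilon$ and $\|u-\bar u\|<\kappa\varepsilon$;
- the remainder in (3.2) is at most $\|q-\bar q\|/(8\kappa)$ for these $q$;
- $7\varepsilon\le1/(8\kappa^2)$ and $\sum_{j\ge0}(j+1)^2\kappa^2(\kappa2^{-j}\varepsilon)^{2\eta}\le\frac12$.

Write $A-B_0=WK$ with $K$ compact, $\|W\|\le1$ and $\|K\|<\varepsilon$.

Suppose that $\|\bar s^{j+1}\|\le\frac12\|\bar s^j\|$ for $j<k$ and that $H(q^k)\ne0$. Then $\|\nu_j\|\le\kappa(\kappa2^{-j}\varepsilon)^\eta$ for $j<k$. Hence (4.1) holds, and Lemma 4.1 gives $\|E_k\|\le1/(8\kappa^2)$. With $\bar M_k:=AM_k+\hat M_k$, the operator $\tilde M_k=\bar M_k+E_kM_k$ is therefore invertible with $\|\tilde M_k^{-1}\|\le2\kappa$. Moreover,

$$\tilde M_k\bar s^{k+1}=E_kM_k\bar s^k-\bigl(H(q^k)-\bar M_k\bar s^k\bigr).\tag{4.4}$$

Each term on the right has norm at most $\|\bar s^k\|/(8\kappa)$, so $\|\bar s^{k+1}\|\le\frac12\|\bar s^k\|$. By induction, the algorithm does not break down, and it stops or converges q-linearly.

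In the latter case, semismoothness of $G$ gives

$$M_k\bar s^k=(u^{k+1}-\bar u)-s_u^k+o(\|\bar s^k\|).$$

Since $\|s_u^k\|\le2\kappa\|\bar s^k\|$, Lemma 4.3 shows that $E_ks_u^k=o(\|\bar s^k\|)$. Also, $\|E_k(u^{k+1}-\bar u)\|\le\|\bar s^{k+1}\|/(8\kappa)$. Inserting these estimates and (3.2) in (4.4) yields

$$\|\bar s^{k+1}\|\le\tfrac14\|\bar s^{k+1}\|+o(\|\bar s^k\|),$$

which proves q-superlinear convergence. ∎

*Remark 4.5.*

1) If $V$ is a Hilbert space, then $\gamma_c(E_0)=\|E_0\|$ for compact $E_0$. The adaptive rule is then superlinear for compact errors whenever $U^*$ is separable.
2) A single form cannot dominate all these errors unless $U$ is isomorphic to a Hilbert space or $V=\{0\}$. Indeed, if every rank-one operator is bounded with respect to $|\cdot|_a$, the uniform boundedness principle gives $\|u\|\le C|u|_a$.

### 4.2. Failure of all rules of multisecant type

#### 4.2.1. A family of regular problems

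Let $Q=V$ and $F(u)=Au$ with an arbitrary $A\in\mathcal L(U,V)$. We construct $G$ and $H$ with single-valued generalized derivatives $G'$ and $H'$. We then put $\hat G:=H-AG$ and $\partial\hat G:=\{H'-AG'\}$, so that

$$\bar M=H'(q),\qquad\tilde M_k=H'(q^k)+E_kG'(q^k).$$

Let $\omega_n:=2^{-n-2}$. Fix smooth functions $\chi_n:[0,\infty)\to[0,1]$ and numbers $R_n>1$ with

$$\chi_n=1\text{ on }[0,1],\qquad\chi_n=0\text{ on }[R_n,\infty),\qquad|t\chi_n'(t)|\le\omega_n.$$

Such functions are obtained by evaluating a fixed cutoff at $\omega_n\ln t$.

Start with $G_0:=0$, $H_0:=\mathrm{id}$, $p_0:=0$, $L_0:=0$, $C_0:=V$ and $h_0:=1$. The $n$th *modification* has data $L_n\in\mathcal L(V,U)$ and $e_n\in V$, both of norm at most one, and a radius $r_n>0$ with $R_nr_n\le\omega_nh_{n-1}$. Writing $h_n:=\omega_nr_n$ and $\xi:=q-p_{n-1}$, we define

$$\begin{aligned}G_n(q)&:=G_{n-1}(q)+\chi_n(\|\xi\|/r_n)\,(L_n-L_{n-1})\xi,\\ H_n(q)&:=H_{n-1}(q)+\chi_n(\|\xi\|/r_n)\,h_ne_n,\\ p_n&:=p_{n-1}-h_ne_n.\end{aligned}$$

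The derivatives $G_n'$ and $H_n'$ are given by the product and chain rules, with a fixed norming functional of $\xi$ as the derivative of $\|\xi\|$. They are Fréchet derivatives if the norm of $V$ is Fréchet differentiable away from zero.

Let $C_n\subset D_n$ be the closed balls about $p_{n-1}$ with radii $r_n$ and $R_nr_n$. The $n$th modification changes nothing outside $D_n$. The ball $D_{n+1}$ lies within distance $2h_n$ of $p_{n-1}$, and hence in the interior of $C_n$. By induction,

$$G_n(q)=G_{n-1}(p_{n-1})+L_n(q-p_{n-1}),\qquad H_n(q)=q-p_n\qquad(q\in C_n).\tag{4.5}$$

On $C_{n-1}$, the term of $G_n'$ that contains $\chi_n'$ has norm at most $2\omega_n$, and the remaining term is a convex combination of $L_{n-1}$ and $L_n$. Also, $\|H_n'-\mathrm{id}\|\le\omega_n$ there. The same bounds hold for derivatives along line segments, which exist almost everywhere. Thus every $G_n$ is $2$-Lipschitz, and $H_l-\mathrm{id}$ is $\omega_n$-Lipschitz on $C_{n-1}$ for $l\ge n$. In particular, $p_n$ is the only zero of $H_n$.

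**Lemma 4.6.** *For any infinite sequence of modifications, $G_n$ and $H_n$ converge to Lipschitz maps that define a regular problem. Its only solution is $\bar q:=\lim p_n$, and*

$$\|\bar q-p_{n-1}\|\le2h_n,\qquad\|\bar q-p_n\|\le\omega_{n+1}h_n.\tag{4.6}$$

*Proof.* We have $h_{n+1}\le h_n/2$. The nested balls $D_n$ shrink to a point $\bar q$, which satisfies (4.6). The maps converge uniformly and retain their Lipschitz bounds. Near each $q\ne\bar q$ they are eventually independent of $n$, which defines $G'(q)$ and $H'(q)$. Put $G'(\bar q):=0$ and $H'(\bar q):=\mathrm{id}$.

By (4.5), $H(\bar q)=0$, and this zero is unique because $H-\mathrm{id}$ is a strict contraction. Moreover, $\|G'\|\le2$ and $\|H'-\mathrm{id}\|\le1/8$. It remains to verify semismoothness.

Let $q\in C_{n-1}\setminus C_n$. Note that $n\to\infty$ as $q\to\bar q$. The bounds above give

$$\|H(q)-H'(q)(q-\bar q)\|\le2\omega_n\|q-\bar q\|.$$

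Next, $G(q)=G_{n-1}(p_{n-1})+L(q-p_{n-1})$ for an operator $L$ with $\|L\|\le1$ and $\|G'(q)-L\|\le2\omega_n$. By (4.5), $\|G_l(p_l)-G_{l-1}(p_{l-1})\|\le h_l$ for all $l$, so $\|G(\bar q)-G_{n-1}(p_{n-1})\|\le2h_n$. Since $\|q-\bar q\|\ge r_n/2$, we conclude that

$$\|G(q)-G(\bar q)-G'(q)(q-\bar q)\|\le4h_n+2\omega_n\|q-\bar q\|\le10\,\omega_n\|q-\bar q\|.$$

Thus $G$, $H$ and $\hat G$ are semismooth at $\bar q$. ∎

#### 4.2.2. The counterexample

**Theorem 4.7.** *Let $U$ be uniformly convex and let (F) fail. For every rule of multisecant type and every $A\in\mathcal L(U,V)$, there are a regular problem with $Q=V$, $F=A$ and Lipschitz maps $G,\hat G$, and starting pairs $(q^{0,i},B_0^i)\to(\bar q,A)$, such that every $B_0^i-A$ has finite rank and none of the pairs is successful.*

*Proof.* Take $T_i,Y_i,Z_i,\zeta_i$ from Lemma 2.4 and put $B_0^i:=A+T_i$. We go through a list of indices in which every $i\in\mathbb N$ occurs infinitely often. Each entry causes either no modification or two, and the second of these has data $(0,0)$. Before each entry, the current problem $(G_{n-1},H_{n-1})$ therefore has $L_{n-1}=0$. Every nonzero $L_n$ will have the form $v\otimes\psi$, with $v\in Z_i$ for the index $i$ being treated.

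**Treatment of an index $i$.** At the first occurrence of $i$, define $q^{0,i}:=p_{n-1}$. At every occurrence, consider the run of Algorithm 1 from $(q^{0,i},B_0^i)$ on the current problem.

Suppose this run does not stop, so it breaks down or is infinite. None of its iterates lies in $C_{n-1}$, since by (4.5) such an iterate would equal $p_{n-1}$ or be followed by it. All later modifications take place inside $C_{n-1}$, which is a neighborhood of $\bar q$. Hence the run never changes again, and the pair is not successful for the limit problem. We make no modification.

Suppose instead that the run stops at $q^k=p_{n-1}$. The values of $G_{n-1}$, and hence the steps $s_u^j$, lie in the span of the vectors $v$ used so far. Those used for other indices lie in $\ker T_i$. Those used for $i$ lie in $Y_i$, since case (b) below causes a permanent breakdown. Therefore

$$y^j-B_0^is_u^j=-T_is_u^j\in T_iY_i.$$

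By (3.1), $E_k=T_i-S$ with $S:U\to T_iY_i$. Lemma 2.4 2) provides $v$ with $\|v\|\le1$ such that, with $\ell:=\|E_kv\|$, one of the following holds:

- (a) $v\in Y_i$ and $\ell=\zeta_i$;
- (b) $v\in Z_i$ and $\ell=1$.

Put $e_n:=-E_kv/\ell$, choose $\psi\in V^*$ with $\|\psi\|=\psi(e_n)=1$, and let $L_n:=v\otimes\psi$. The points $q^0,\dots,q^{k-1}$ differ from $p_{n-1}$, so we can take $r_n$ so small that they lie outside $D_n$. Perform this modification, followed by one with data $(0,0)$.

**Effect on the run.** Nothing has changed at $q^0,\dots,q^{k-1}$, and $G_n(q^k)=G_{n-1}(q^k)$. The run thus reaches the same $q^k$ with the same $B_k$. Since $q^k\notin D_{n+1}$, no later modification affects the data at $q^0,\dots,q^k$. In all later problems, including the limit problem, the $k$th linear system reads

$$(\mathrm{id}-\ell\,e_n\otimes\psi)\,s^k=-h_ne_n.$$

In case (b), applying $\psi$ shows that it has no solution, so the algorithm breaks down. In case (a), we get $s^k=-h_ne_n/(1-\zeta_i)$ and hence $\|q^{k+1}-p_n\|\ge\zeta_ih_n$. By (4.6),

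$$\frac{\|q^{k+1}-\bar q\|}{\|q^k-\bar q\|}\ge\frac{\zeta_i-\omega_{n+1}}2.\tag{4.7}$$

**The limit problem.** At the first occurrence of an index, its run stops with $k=0$. So there are infinitely many modifications, Lemma 4.6 applies, and $q^{0,i}\to\bar q$.

Fix $i$. If its run fails to stop at some occurrence of $i$, we have seen that the pair is not successful. Otherwise, case (a) applies at every occurrence. The run on the limit problem is then infinite and satisfies (4.7) for infinitely many $k$, with $n\to\infty$. It does not converge q-superlinearly to $\bar q$. ∎

The initial errors $T_i$ do not depend on the rule, and $A$ is fixed in advance. The theorem therefore also applies to rules that know $F$ completely. The obstruction is the range condition (3.1).

### 4.3. The characterization

We now combine the two theorems.

**Theorem 4.8.** *Let $U$ be a separable, uniformly convex Banach space with the approximation property, and let $V$ be a Banach space. The following are equivalent:*

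1) *Some rule of multisecant type for $(U,V)$ is superlinear for compact errors.*
2) *Some rule of multisecant type for $(U,V)$ is superlinear for finite-rank errors.*
3) *Every $T\in\mathcal L(U,V)$ factors through a Hilbert space.*

*If they hold, the adaptive rule has property 1).*

*Proof.* Clearly 1) implies 2).

**Proof that 2) implies 3):** By Theorem 4.7, (F) holds. Let $T\in\mathcal L(U,V)$, and let $R_\alpha\to\mathrm{id}$ be finite-rank contractions as in Lemma 2.1 5). On a finite-dimensional subspace $X$, the operators $TR_\alpha|_X$ converge to $T|_X$ in norm, and hence with respect to $\gamma_2$. Thus $\gamma_2(T|_X)\le C\|T\|$, and Lemma 2.1 1) gives 3).

**Proof that 3) implies 1):** Both $\gamma_2$ and the operator norm are complete norms on $\mathcal L(U,V)$, and $\|\cdot\|\le\gamma_2$. The open mapping theorem gives (F). By Lemma 2.1 5) and Lemma 2.2, $\gamma_c(E_0)\le4C\|E_0\|$ for all compact $E_0$. Since $U$ is reflexive and separable, $U^*$ is separable, and Theorem 4.4 applies. ∎

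**Corollary 4.9.** *Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded, and let $1<p<\infty$ and $1\le r\le\infty$. A rule of multisecant type for $(L^p(\Omega),L^r(\Omega))$ that is superlinear for compact errors exists if and only if*

$$p=2,\qquad\text{or}\qquad r=2,\qquad\text{or}\qquad r<2<p.$$

*For $(L^p(\Omega),C(\overline\Omega))$, such a rule exists if and only if $p=2$.*

*Proof.* We check condition 3) of Theorem 4.8. It is trivial if one space is $L^2$, and it holds for $r<2<p$ by Lemma 2.1 4). In the remaining cases we use three classical facts, see [2]. The space $L^p$ contains a $1$-complemented isometric copy of $\ell^p$. The space $\ell^s$ embeds isometrically in $L^r$ if $s=r$ or $r<s<2$. Every separable Banach space embeds isometrically in $L^\infty(\Omega)$ and in $C(\overline\Omega)$.

**Case $p\ne2$ and $V=L^\infty(\Omega)$ or $V=C(\overline\Omega)$.** An isometric embedding of $L^p$ does not factor through a Hilbert space, since $L^p$ is not isomorphic to one.

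**Case $p,r<2$.** Let $s:=\max\{p,r\}$ and let $T$ be the composition $L^p\to\ell^p\to\ell^s\to L^r$. It maps unit vectors $u_j$ to the unit vector basis of a copy of $\ell^s$. Averaging over signs and using the parallelogram law gives

$$n^{2/s}=\operatorname*{Ave}_{\pm}\Bigl\|\sum_{j=1}^n\pm Tu_j\Bigr\|^2\le\gamma_2(T)^2\,n$$

for all $n$. Hence $\gamma_2(T)=\infty$.

**Case $2<p,r<\infty$.** Take the adjoint of the preceding example for the conjugate exponents $(r',p')$.

**Case $p<2<r<\infty$.** Let $O$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, where $n$ is a power of two, and let $s:=\max\{p,r'\}<2$. The Riesz–Thorin theorem gives

$$\|O\|_{\ell^p_n\to\ell^r_n}\le\|O\|_{\ell^s_n\to\ell^{s'}_n}\le n^{1/2-1/s}\to0.$$

If $O=WK$ is a factorization of $O:\ell_n^p\to\ell_n^r$ through a Hilbert space, then

$$n=\sum_j\|OO^\top\mathbf 1_j\|_{r}^2\le\|W\|^2\sum_j|KO^\top\mathbf 1_j|^2=\|W\|^2\sum_j|K\mathbf 1_j|^2\le n\|W\|^2\|K\|^2.$$

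Thus $\gamma_2(O)\ge1$. Transferring these operators to $(L^p,L^r)$ shows that (F) fails, and so does 3). ∎

## 5. Conclusion and outlook

For separable, uniformly convex $U$ with the approximation property, updates of multisecant type can preserve the local superlinear convergence of the hybrid method exactly if all operators from $U$ to $V$ factor through a Hilbert space. The Hilbert space hypothesis of [13] therefore cannot simply be dropped. It can, however, be moved from $U$ to $V$, and for pairs such as $(L^4,L^1)$ neither space needs an inner product.

Three questions remain open.

- The adaptive rule stores all secant pairs and solves convex feasibility problems over forms. We make no claim about its efficiency, and we do not know whether a rule of the single-secant form (1.1) works for all pairs in Theorem 4.8.
- The maps $G$ in Theorem 4.7 are not superposition operators. Specific nonsmooth maps, such as the projection onto box constraints, may allow further pairs of exponents.
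- Lemma 2.3 uses uniformly complemented Euclidean subspaces of $U$. It does not cover spaces such as $U=c_0$, to which Theorem 4.4 does apply.
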